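# Three Roads or Five Voters: Which Voting Rules Have a Finitely Axiomatizable Logic of Know-How?

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Tao finitely axiomatized the interplay of distributed knowledge, coalition strategies, and know-how over transition systems with arbitrary vote aggregation mechanisms. We ask what happens when the agents use one fixed voting rule. We give a complete answer for deterministic rules with finitely many agents and finitely many alternatives; the transitions may remain nondeterministic. The logic of such a rule has a finite schematic axiomatization in exactly two cases:

1. Any two distinct sets of alternatives differ in the coalitions that can force them.
2. There are two alternatives, the same coalitions can force each, and every such coalition omits at most one agent.

In both cases we give an explicit strongly complete system. In all other cases, no set of axioms and schematic inference rules with a bounded number of variables suffices. In particular, majority rule is finitely axiomatizable for three voters but not for five, and the logic of a single agent is finitely axiomatizable for two actions but not for three.

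## 1 Introduction

Three hikers agree to settle every junction by majority vote. They may be lost, and they may not know where the two roads lead, but they have no doubt about how the votes are counted. What are the laws of their knowledge and abilities?

Naumov and Tao [14] introduced a language for such questions. In it, $\mathsf K_C\varphi$ says that coalition $C$ has distributed knowledge of $\varphi$, formula $\mathsf S_C\varphi$ says that $C$ has a strategy to achieve $\varphi$, and $\mathsf H_C\varphi$ says that $C$ knows how to achieve $\varphi$. Their completeness theorem ranges over all sets of votes and all aggregation mechanisms. Each of their eight examples, on the other hand, is governed by one fixed rule: one agent choosing between two roads, consensus with a default, or majority of three.

Fixing the rule creates new laws. For instance, if the hikers know how to achieve each of three goals, then one of the two roads serves two of the goals:

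$$\mathsf H_Cp\wedge \mathsf H_Cq\wedge \mathsf H_Cr\to \mathsf H_C(p\wedge q)\vee \mathsf H_C(p\wedge r)\vee \mathsf H_C(q\wedge r).$$

This paper determines for which rules finitely many laws generate all the others.

### 1.1 Two Roads

The language has no names for the roads, but some rules supply them. Under consensus with a default, one agent out of several can force the default road and not the other one. Hence $\mathsf S_a\varphi$ means that the default road guarantees $\varphi$.

Majority of three treats the roads symmetrically, so neither road can be named. We can still say "one road guarantees $\varphi$ and the other guarantees $\psi$". This binary modality turns out to be enough for a finite axiomatization.

### 1.2 Three Roads

Now let a lone hiker $a$ face three roads. Suppose that in some state she can achieve each of $r_1,r_2,r_3$, but no two of them together. Then each road guarantees exactly one of these goals, and the goals act as local names for the roads. With them we can say that every road guaranteeing $p$ in this state also guarantees $q$. If that holds in all the states she considers possible, then $\mathsf H_ap\to\mathsf H_aq$.

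Different states may need different names. We show that the resulting principles cannot be derived from principles with a bounded number of variables.

### 1.3 Five Voters

With two roads there is a different obstacle. Let $B$ consist of three out of five voters, and let $c$ and $d$ be the other two. The know-how of $B\cup\{c\}$ can reveal how the roads in one state correspond to the roads in another. So can the know-how of $B\cup\{d\}$. These correspondences compose along arbitrarily long chains of states, and the know-how of $B$ can compare the two ends of such a chain.

### 1.4 The Result

Our main result, Theorem 4, says that suitable generalizations of these two obstacles are the only ones. It classifies all deterministic voting rules with finitely many agents and alternatives. The three rules in the examples of [14] are finitely axiomatizable. Majority of five is not, and neither is any neutral rule with three or more alternatives.

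The theorem also applies to the original semantics of [14] with a fixed finite set of votes. The resulting logic is finitely axiomatizable only when there is a single possible vote, or one agent with two possible votes.

### 1.5 Literature Review

The logic of coalition power is due to Pauly [17]. Ågotnes and Alechina combined it with group knowledge [1]. The closest work to ours is [14], whose language and semantics we use. Other complete logics of know-how treat multistep strategies [7], perfect recall [15], knowledge of another coalition's strategy [16], and distributed actions [11]. These completeness theorems do not concern a fixed voting rule.

Pauly axiomatized the collective judgments produced by majority, consensus, and dictatorship [18], and studied how the axiomatizability of voting procedures depends on the language [19]. That setting has neither transitions nor know-how. Bakhtiari, van Ditmarsch, and Saffidine axiomatized knowledge and voting under a given rule, in a language that names preference profiles [3].

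For a fixed rule, $\mathsf S_C$ and $\mathsf H_C$ are finite disjunctions of normal modalities. In this respect they resemble "somebody knows" [2] and the bundled modalities of Ding and Yang [5]. Section 6.2 is in the spirit of the representation arguments in that line of work. Herzig and Schwarzentruber showed that group STIT logic with three or more agents is not finitely axiomatizable [9], using products of modal logics. To our knowledge, finite axiomatizability of know-how under a fixed rule has not been considered before.

We borrow three general techniques. The first is unravelling for distributed knowledge [6, 14]. The second is the construction of frames whose defects are invisible to few variables [12], see also [8]. The third is the substitution in Lemma 8, which comes from unification in discriminator varieties [4]. For standard facts about modal logic and effectivity functions, see [10] and [13].

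### 1.6 Paper Outline

Section 2 gives the definitions. Sections 3 and 4 present two logical systems and sample derivations. Sections 5 and 6 prove their soundness and completeness. Section 7 shows that the remaining rules have no finite axiomatization. Section 8 states the classification and applies it, and Section 9 concludes.

## 2 Syntax and Semantics

Fix a nonempty finite set $\mathcal A$ of $n$ agents. Its subsets are called coalitions. Formulae are built from a countably infinite set of variables by the grammar

$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_C\varphi\mid\mathsf S_C\varphi\mid\mathsf H_C\varphi .$$

**Definition 1.** A *voting rule* is a surjection $g:V^{\mathcal A}\to\Lambda$, where $V$ is a nonempty set of votes and $\Lambda$ is a finite set of alternatives, called *labels*. Coalition $C$ *forces* a set $X\subseteq\Lambda$ if there is $\mathbf s\in V^C$ such that $g(\mathbf s')\in X$ for every $\mathbf s'\in V^{\mathcal A}$ extending $\mathbf s$. Sets $X$ and $Y$ are *equivalent*, written $X\equiv Y$, if the same coalitions force them.

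Forcing is monotone in both $C$ and $X$. Coalition $\mathcal A$ forces exactly the nonempty sets, and coalition $\varnothing$ forces only $\Lambda$.

**Definition 2.** A rule is *separating* if $X\equiv Y$ implies $X=Y$. A rule is *narrow* if it has exactly two labels $0$ and $1$, if $\{0\}\equiv\{1\}$, and if every coalition that forces $\{0\}$ has at least $n-1$ members.

**Definition 3.** A *table* over a set $W$ is a map from $\Lambda$ to nonempty subsets of $W$. A *frame* consists of a set $W$ of states, an equivalence relation $\sim_a$ on $W$ for each agent $a$, and a table $R_w$ for each $w\in W$. A *$g$-system* is a frame together with a valuation of the variables.

We write $w\sim_Cv$ if $w\sim_av$ for all $a\in C$, and we define

$$R^C_w(\lambda)=\bigcup_{v\sim_Cw}R_v(\lambda).\tag{1}$$

**Definition 4.** Satisfaction of variables and Boolean connectives is standard. A label $\lambda$ *secures* $\varphi$ in a table $t$ if all states in $t(\lambda)$ satisfy $\varphi$. The modal clauses are:

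1. $w\Vdash\mathsf K_C\varphi$ if $v\Vdash\varphi$ for all $v\sim_Cw$;
2. $w\Vdash\mathsf S_C\varphi$ if $C$ forces the set of labels that secure $\varphi$ in $R_w$;
3. $w\Vdash\mathsf H_C\varphi$ if $C$ forces the set of labels that secure $\varphi$ in $R^C_w$.

The logic $L(g)$ is the set of formulae satisfied in all states of all $g$-systems.

This is exactly the semantics of [14] for the mechanism $M=\{(w,\mathbf s,v)\mid v\in R_w(g(\mathbf s))\}$. Note that $\mathsf K_\varnothing$ is the universal modality.

**Definition 5.** A *calculus* is a set of inference rules $\varphi_1,\dots,\varphi_r/\psi$ with $r\ge0$. Those with $r=0$ are axioms. Its *theorems* form the least set closed under all substitution instances of its inference rules. It *axiomatizes* $L(g)$ if this set equals $L(g)$. It is a *$k$-variable calculus* if each of its inference rules contains at most $k$ distinct variables.

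We say that $L(g)$ is *finitely axiomatizable* if a finite calculus axiomatizes it. Since $\mathcal A$ is finite, the system of [14] is a finite calculus in this sense.

## 3 Axioms

Both of our systems contain a finite basis for the propositional tautologies, Modus Ponens, Necessitation $\varphi/\mathsf K_C\varphi$, the S5 axioms for each $\mathsf K_C$, and the axioms $\mathsf K_C\varphi\to\mathsf K_D\varphi$ for $C\subseteq D$.

### 3.1 Separating Rules

For any rule and any $X\subseteq\Lambda$, let

$$\tau_X(\varphi)=\bigwedge_{C\text{ forces }X}\mathsf S_C\varphi\ \wedge\bigwedge_{C\text{ does not force }X}\neg\mathsf S_C\varphi .$$

This formula holds at $w$ exactly when the set of labels securing $\varphi$ in $R_w$ is equivalent to $X$.

For a separating rule, let $[\lambda]\varphi=\bigvee_{X\ni\lambda}\tau_X(\varphi)$ and add the following axioms.

1. Label Distributivity: $[\lambda](\varphi\to\psi)\to([\lambda]\varphi\to[\lambda]\psi)$.
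2. Globality: $\mathsf K_\varnothing\varphi\to[\lambda]\varphi$.
3. Seriality: $\neg[\lambda]\bot$.
4. Expansion, where $X$ ranges over the sets forced by $C$:

$$\mathsf S_C\varphi\leftrightarrow\bigvee_X\bigwedge_{\lambda\in X}[\lambda]\varphi,\qquad \mathsf H_C\varphi\leftrightarrow\bigvee_X\bigwedge_{\lambda\in X}\mathsf K_C[\lambda]\varphi .$$

### 3.2 Narrow Rules

For a narrow rule, call a coalition *winning* if it forces $\{0\}$, and *losing* otherwise. A *level* is either a winning coalition or the symbol $\bullet$, which stands for a single state. We write $R^\bullet_w=R_w$.

Each winning coalition has a *next level*: $C^+=\mathcal A$ if $C\ne\mathcal A$, and $\mathcal A^+=\bullet$. Let

$$\nabla_\bullet=\mathsf S_{\mathcal A},\qquad \Box_\bullet=\mathsf S_\varnothing,\qquad \nabla_C=\mathsf H_C,\qquad \Box_C=\mathsf K_C\mathsf S_\varnothing .$$

For each level $\ell$, define

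$$\langle\varphi,\psi\rangle_\ell=\nabla_\ell\varphi\wedge\nabla_\ell\psi\wedge\big(\nabla_\ell(\varphi\wedge\psi)\to\Box_\ell\varphi\vee\Box_\ell\psi\big).$$

Add the following axioms, where $\ell$ is a level, $C$ is winning, and $D$ is losing.

1. Symmetry: $\langle\varphi,\psi\rangle_\ell\to\langle\psi,\varphi\rangle_\ell$.
2. Weakening: $\mathsf K_\varnothing(\varphi\to\chi)\to(\langle\varphi,\psi\rangle_\ell\to\langle\chi,\psi\rangle_\ell)$.
3. Bounds: $\langle\top,\top\rangle_\ell\wedge\neg\langle\bot,\top\rangle_\ell$.
4. Pairing: $\langle\alpha,\beta\rangle_\ell\wedge\langle\varphi,\psi\rangle_\ell\to\langle\alpha\wedge\varphi,\beta\wedge\psi\rangle_\ell\vee\langle\alpha\wedge\psi,\beta\wedge\varphi\rangle_\ell$.
5. Introspection: $\langle\varphi,\psi\rangle_C\to\mathsf K_C\langle\varphi,\psi\rangle_C$.
6. Descent: $\langle\varphi,\psi\rangle_C\to\langle\varphi,\psi\rangle_{C^+}$.
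7. Ascent: $\langle\alpha,\beta\rangle_C\wedge\mathsf K_C\langle\alpha\wedge\varphi,\beta\rangle_{C^+}\wedge\mathsf K_C\big(\langle\alpha\wedge\beta,\alpha\wedge\beta\rangle_{C^+}\to\langle\varphi,\varphi\rangle_{C^+}\big)\to\langle\alpha\wedge\varphi,\beta\rangle_C$.
8. Winning Reduction: $\mathsf S_C\varphi\leftrightarrow\langle\varphi,\top\rangle_\bullet$ and $\mathsf H_C\varphi\leftrightarrow\langle\varphi,\top\rangle_C$.
9. Losing Reduction: $\mathsf S_D\varphi\leftrightarrow\langle\varphi,\varphi\rangle_\bullet$ and $\mathsf H_D\varphi\leftrightarrow\mathsf K_D\langle\varphi,\varphi\rangle_\bullet$.

In either system, $\Sigma\vdash\varphi$ means that $\varphi$ follows from $\Sigma$ and the theorems by Modus Ponens.

## 4 Derivation Examples

The next lemma concerns the system for narrow rules. Its first part will be used without further reference. Its last part recovers an axiom of [14].

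**Lemma 1.**

1. If $\vdash\varphi\to\varphi'$ and $\vdash\psi\to\psi'$, then $\vdash\langle\varphi,\psi\rangle_\ell\to\langle\varphi',\psi'\rangle_\ell$.
2. $\vdash\mathsf K_\varnothing\varphi\to\langle\varphi,\varphi\rangle_\ell$.
3. $\vdash\mathsf H_C\varphi\to\mathsf S_C\varphi$ for every coalition $C$.

*Proof.* By Symmetry, Weakening applies to either argument. Together with Necessitation, this gives part 1. For part 2, note that $\mathsf K_\varnothing\varphi$ implies $\mathsf K_\varnothing(\top\to\varphi)$, and weaken both arguments of $\langle\top,\top\rangle_\ell$. For a winning coalition, part 3 follows from Winning Reduction and one or two applications of Descent. For a losing coalition, it follows from Losing Reduction and the axiom $\mathsf K_C\chi\to\chi$. ⊠

## 5 Soundness

**Lemma 2.** For a narrow rule, $w\Vdash\langle\varphi,\psi\rangle_\ell$ if and only if one label secures $\varphi$ and the other label secures $\psi$ in $R^\ell_w$.

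*Proof.* Modality $\nabla_\ell$ says that some label secures its argument in $R^\ell_w$, and $\Box_\ell$ says that both labels do. Thus $\langle\varphi,\psi\rangle_\ell$ says that the sets of labels securing $\varphi$ and $\psi$ are nonempty and are not the same singleton. For subsets of $\{0,1\}$, this is equivalent to having distinct representatives. ⊠

**Lemma 3.** For a narrow rule, Ascent is valid.

*Proof.* Suppose that its three premises hold at $w$. Without loss of generality, $0$ secures $\alpha$ and $1$ secures $\beta$ in $R^C_w$. Let $v\sim_Cw$. Since

$$R_v(\lambda)\subseteq R^{C^+}_v(\lambda)\subseteq R^C_w(\lambda),$$

label $0$ secures $\alpha$ and label $1$ secures $\beta$ in $R_v^{C^+}$ as well.

By the second premise, in $R_v^{C^+}$ either $0$ secures $\varphi$, or else $1$ secures $\alpha$ and $0$ secures $\beta$. In the latter case both labels secure $\alpha\wedge\beta$, so both secure $\varphi$ by the third premise. Hence $0$ secures $\varphi$ in $R_v$ for every $v\sim_Cw$, and therefore in $R^C_w$. ⊠

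**Theorem 1.** If $g$ is separating or narrow, then all theorems of the corresponding system belong to $L(g)$.

*Proof.* The epistemic axioms and inference rules are standard. For a separating rule, $[\lambda]\varphi$ holds at $w$ exactly when $\lambda$ secures $\varphi$ in $R_w$. This makes the axioms of Section 3.1 immediate. For a narrow rule, Ascent is valid by Lemma 3. The other axioms follow directly from Lemma 2, since a winning coalition forces every nonempty set and a losing coalition forces only $\Lambda$. ⊠

## 6 Completeness

A *theory* is a set of formulae that contains all theorems and is closed under Modus Ponens. For maximal consistent sets, write $\Gamma\approx_C\Delta$ if $\{\varphi\mid\mathsf K_C\varphi\in\Gamma\}\subseteq\Delta$. The usual S5 arguments show that:

- each $\approx_C$ is an equivalence relation;
- ${\approx_D}\subseteq{\approx_C}$ whenever $C\subseteq D$;
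- $\mathsf K_C\varphi\in\Gamma$ if and only if $\varphi\in\Delta$ for all $\Delta\approx_C\Gamma$.

Fix a maximal consistent set $\Gamma_0$, and let $\mathcal G$ be its $\approx_\varnothing$-class.

### 6.1 Building a System

**Lemma 4.** Suppose that we are given:

- a set $U$ and a surjection $u\mapsto\Gamma_u$ from $U$ onto $\mathcal G$;
- equivalence relations $\approx_C$ on $U$ such that $\approx_\varnothing$ is total and ${\approx_D}\subseteq{\approx_C}$ whenever $C\subseteq D$;
- consistent theories $F_\lambda(u)\supseteq\{\varphi\mid\mathsf K_\varnothing\varphi\in\Gamma_u\}$ for all $u\in U$ and $\lambda\in\Lambda$.

Suppose also that for all $u$, $C$, and $\varphi$:

- **(K)** $\mathsf K_C\varphi\in\Gamma_u$ iff $\varphi\in\Gamma_v$ for all $v\approx_Cu$;
- **(S)** $\mathsf S_C\varphi\in\Gamma_u$ iff $C$ forces $\{\lambda\mid\varphi\in F_\lambda(u)\}$;
- **(H)** $\mathsf H_C\varphi\in\Gamma_u$ iff $C$ forces $\{\lambda\mid\varphi\in F_\lambda(v)\text{ for all }v\approx_Cu\}$.

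Then $\Gamma_0$ is satisfied at a state of a $g$-system.

*Proof.* Choose $u_0$ with $\Gamma_{u_0}=\Gamma_0$. Let $W$ be the tree of finite sequences $u_0,C_1,u_1,\dots,C_r,u_r$ such that $u_{i-1}\approx_{C_i}u_i$ for each $i$. Mark the edge that adds $C_r,u_r$ with the coalition $C_r$, and let $e(w)$ be the last element of $w$. Define $w\sim_aw'$ if $a$ belongs to every coalition on the simple path between $w$ and $w'$.

If $w\sim_Cw'$, then every coalition on that path includes $C$, so $e(w)\approx_Ce(w')$. Conversely, if $v\approx_Ce(w)$, then the sequence $w,C,v$ is $\sim_C$-related to $w$. Thus $e$ maps the $\sim_C$-class of $w$ onto the $\approx_C$-class of $e(w)$. In particular, $e$ maps $W$ onto $U$.

Let $R_w(\lambda)=\{w'\mid F_\lambda(e(w))\subseteq\Gamma_{e(w')}\}$, and make $p$ true at $w$ if $p\in\Gamma_{e(w)}$. Every maximal consistent extension of $F_\lambda(e(w))$ lies in $\mathcal G$, so it equals some $\Gamma_{e(w')}$. By Lindenbaum's lemma, $R_w(\lambda)$ is nonempty and

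$$F_\lambda(e(w))=\bigcap_{w'\in R_w(\lambda)}\Gamma_{e(w')}.$$

Induction on $\varphi$ now shows that $w\Vdash\varphi$ iff $\varphi\in\Gamma_{e(w)}$. The three modal steps are conditions (K), (S), and (H). ⊠

### 6.2 Orientations

In this subsection the rule is narrow. A maximal consistent set describes the two labels without saying which is which, so we add this information to it.

For pairs of theories $F=(F_0,F_1)$ and $G=(G_0,G_1)$, write $\overline F=(F_1,F_0)$, and write $F\le G$ if $F_0\subseteq G_0$ and $F_1\subseteq G_1$.

**Definition 6.** A pair of theories $F$ *fits* a maximal consistent set $\Gamma$ at level $\ell$ if $\langle\alpha,\beta\rangle_\ell\in\Gamma$ for all $(\alpha,\beta)\in F_0\times F_1$. It is an *$\ell$-orientation* of $\Gamma$ if

$$\{(\alpha,\beta)\mid\langle\alpha,\beta\rangle_\ell\in\Gamma\}=(F_0\times F_1)\cup(F_1\times F_0).$$

If $F$ is an $\ell$-orientation, then so is $\overline F$. By Bounds and Lemma 1, both of its components are consistent and contain $\{\varphi\mid\mathsf K_\varnothing\varphi\in\Gamma\}$.

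**Lemma 5.** Every maximal consistent set $\Gamma$ has an $\ell$-orientation. If $G$ is one, and $F$ fits $\Gamma$ at level $\ell$, then $F\le G$ or $F\le\overline G$.

*Proof.* The pair whose components are both the set of theorems fits $\Gamma$. By Zorn's lemma there is a maximal fitting pair $G$. Suppose that $\langle\varphi,\psi\rangle_\ell\in\Gamma$. By Pairing, for each $(\alpha,\beta)\in G_0\times G_1$, the set $\Gamma$ contains

$$\langle\alpha\wedge\varphi,\beta\wedge\psi\rangle_\ell\quad\text{or}\quad\langle\alpha\wedge\psi,\beta\wedge\varphi\rangle_\ell .$$

If the first alternative failed for $(\alpha,\beta)$ and the second for $(\alpha',\beta')$, then both would fail for $(\alpha\wedge\alpha',\beta\wedge\beta')$. Hence one alternative holds for all pairs. By maximality, $(\varphi,\psi)$ or $(\psi,\varphi)$ belongs to $G_0\times G_1$. Together with Symmetry, this shows that $G$ is an orientation.

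For the second claim, suppose that $F\not\le G$ and $F\not\le\overline G$. Then $F_0\times F_1$ contains a pair outside $G_0\times G_1$ and a pair outside $G_1\times G_0$. Their componentwise conjunction lies outside both products. This contradicts the assumption that $F$ fits $\Gamma$. ⊠

**Definition 7.** A *node* $u$ consists of a set $\Gamma_u\in\mathcal G$ and an $\ell$-orientation $F^\ell(u)$ of $\Gamma_u$ for each level $\ell$, such that $F^C(u)\le F^{C^+}(u)$ for every winning $C$. For any coalition $C$, let $u\approx_Cv$ if $\Gamma_u\approx_C\Gamma_v$ and $F^B(u)=F^B(v)$ for all winning $B\subseteq C$.

The edges $\{C,C^+\}$ arrange the levels into a star with center $\mathcal A$. By Descent and Lemma 5, given an orientation at either end of an edge, we can choose one at the other end so that the required inclusion holds. In particular, every set in $\mathcal G$ belongs to some node.

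**Lemma 6.** Let $u$ be a node, let $C$ be winning, and let $\Delta\approx_C\Gamma_u$. Then $\Delta$ has a $C^+$-orientation $G\ge F^C(u)$. For every such $G$, there is a node $v\approx_Cu$ with $\Gamma_v=\Delta$ and $F^{C^+}(v)=G$.

*Proof.* For each winning $B\subseteq C$ we have $\Delta\approx_B\Gamma_u$. By Introspection, the two sets contain the same formulae $\langle\varphi,\psi\rangle_B$. Hence $F^B(u)$ is a $B$-orientation of $\Delta$. The existence of $G$ now follows from Descent and Lemma 5.

If $C=\mathcal A$, keep $F^B(u)$ for all winning $B$ and place $G$ at level $\bullet$.

If $C\ne\mathcal A$, then $C$ has no proper winning subset, because the rule is narrow. Place $F^C(u)$ at level $C$ and $G$ at level $\mathcal A$. Each remaining level is adjacent only to $\mathcal A$, so its orientation can be chosen independently. ⊠

**Lemma 7.** For every node $u$, winning coalition $C$, and label $\lambda$,

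$$F^C_\lambda(u)=\bigcap_{v\approx_Cu}F^{C^+}_\lambda(v)=\bigcap_{v\approx_Cu}F^\bullet_\lambda(v).$$

*Proof.* It suffices to prove the first equality. Indeed, the second is trivial for $C=\mathcal A$. For other $C$, it follows by applying the first equality to $\mathcal A$, since ${\approx_{\mathcal A}}\subseteq{\approx_C}$.

The inclusion $\subseteq$ holds by Definition 7. For the converse we may assume that $\lambda=0$, since swapping all pairs preserves nodes and the relations between them. Write $F=F^C(u)$, and let $\varphi$ belong to the intersection. Lemma 6 yields:

> (∗) If $\Delta\approx_C\Gamma_u$ and $G\ge F$ is a $C^+$-orientation of $\Delta$, then $\varphi\in G_0$.

Every such $\Delta$ has such an orientation. Therefore, for all $(\alpha,\beta)\in F_0\times F_1$,

$$\mathsf K_C\langle\alpha\wedge\varphi,\beta\rangle_{C^+}\in\Gamma_u.\tag{2}$$

Next, suppose that $\Delta\approx_C\Gamma_u$ contains $\langle\alpha\wedge\beta,\alpha\wedge\beta\rangle_{C^+}$ for all $(\alpha,\beta)\in F_0\times F_1$. Then both components of any $C^+$-orientation $G$ of $\Delta$ include $F_0\cup F_1$. So (∗) applies to both $G$ and $\overline G$, and hence $\langle\varphi,\varphi\rangle_{C^+}\in\Delta$.

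By Lindenbaum's lemma, $\langle\varphi,\varphi\rangle_{C^+}$ is therefore derivable from $\{\chi\mid\mathsf K_C\chi\in\Gamma_u\}$ and finitely many of the formulae $\langle\alpha\wedge\beta,\alpha\wedge\beta\rangle_{C^+}$. Let $(\alpha_0,\beta_0)$ be the componentwise conjunction of the pairs involved. Then

$$\mathsf K_C\big(\langle\alpha\wedge\beta,\alpha\wedge\beta\rangle_{C^+}\to\langle\varphi,\varphi\rangle_{C^+}\big)\in\Gamma_u\tag{3}$$

whenever $\vdash\alpha\to\alpha_0$ and $\vdash\beta\to\beta_0$.

By (2), (3), and Ascent, $\Gamma_u$ contains $\langle\alpha\wedge\alpha_0\wedge\varphi,\beta\wedge\beta_0\rangle_C$ for all $(\alpha,\beta)\in F_0\times F_1$. Thus, if $F_0'$ is the theory generated by $F_0\cup\{\varphi\}$, then $(F_0',F_1)$ fits $\Gamma_u$ at level $C$. By Lemma 5, either $F_0'\subseteq F_0$ or $F_0'\subseteq F_1\subseteq F_0$. In both cases $\varphi\in F_0$. ⊠

### 6.3 Final Step

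**Theorem 2.** Let $g$ be separating or narrow. If $\Sigma\nvdash\varphi$ in the corresponding system, then some state of a $g$-system satisfies $\Sigma\cup\{\neg\varphi\}$.

*Proof.* Extend $\Sigma\cup\{\neg\varphi\}$ to a maximal consistent set $\Gamma_0$. We verify the hypotheses of Lemma 4.

For a separating rule, take $U=\mathcal G$ and $F_\lambda(\Gamma)=\{\psi\mid[\lambda]\psi\in\Gamma\}$. The first three axioms of Section 3.1 make these sets theories of the required kind. Conditions (S) and (H) follow from Expansion and (K).

For a narrow rule, let $U$ be the set of nodes and let $F_\lambda(u)=F^\bullet_\lambda(u)$. If $C$ is losing, then $u\approx_Cv$ just means $\Gamma_u\approx_C\Gamma_v$. Hence $\approx_\varnothing$ is total and (K) holds for losing coalitions. For winning coalitions, (K) follows from Lemma 6.

By Definition 6, $\langle\psi,\top\rangle_\ell\in\Gamma_u$ iff $\psi$ belongs to some component of $F^\ell(u)$. Likewise, $\langle\psi,\psi\rangle_\ell\in\Gamma_u$ iff $\psi$ belongs to both components. Conditions (S) and (H) now follow from the Reduction axioms, condition (K), and Lemma 7. ⊠

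## 7 Nonaxiomatizability

For each of the remaining rules and each $k$, we build a structure that reports some know-how incorrectly. The error can be exposed by a valid formula with many variables, but by none with at most $k$ variables.

### 7.1 Pseudo-Frames

**Definition 8.** A *pseudo-frame* is a frame together with arbitrary tables $R^C_w$, which need not satisfy equation (1). Satisfaction under a valuation is given by the clauses of Definition 4. A pseudo-frame *validates* a formula if the formula holds in all of its states under all valuations.

We regard a frame as the pseudo-frame whose tables $R^C_w$ are given by (1).

**Lemma 8.** Suppose that a pseudo-frame $\mathfrak P$ validates all formulae of $L(g)$ with at most $k$ variables, but not all formulae of $L(g)$. Then no $k$-variable calculus axiomatizes $L(g)$.

*Proof.* Suppose that one does. Consider an inference rule $\varphi_1,\dots,\varphi_r/\psi$ that is used in some derivation, and let $\varphi$ be the conjunction of its premises. Then $\gamma\varphi\in L(g)$ for some substitution $\gamma$. Define

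$$\sigma(p)=(\mathsf K_\varnothing\varphi\wedge p)\vee(\neg\mathsf K_\varnothing\varphi\wedge\gamma(p)).$$

In a system where $\varphi$ holds everywhere, each formula $\sigma\chi$ has the same truth set as $\chi$. In any other system, it has the same truth set as $\gamma\chi$. Hence $\sigma\varphi\in L(g)$. So each $\sigma\varphi_i$ is a theorem, and therefore $\sigma\psi\in L(g)$. It follows that $\mathsf K_\varnothing\varphi\to\psi$ belongs to $L(g)$.

This formula has at most $k$ variables, so $\mathfrak P$ validates it and all of its substitution instances. Since $\mathsf K_\varnothing$ is universal in $\mathfrak P$, every instance of the inference rule preserves validity in $\mathfrak P$. Thus $\mathfrak P$ validates all theorems, which is a contradiction. ⊠

**Definition 9.** Let $\Omega$ be a nonempty set of states, called *outcomes*. The *full table* maps every label to $\Omega$. A pseudo-frame is *grounded* on $\Omega$ if:

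1. all values of all its tables are subsets of $\Omega$;
2. each outcome is $\sim_a$-related only to itself, for every agent $a$;
3. all tables of each outcome are full.

Given a coloring of $\Omega$, two tables $t$ and $t'$ are *alike for* a coalition $C$ if, for each union $Y$ of color classes,

$$C\text{ forces }\{\lambda\mid t(\lambda)\subseteq Y\}\quad\text{iff}\quad C\text{ forces }\{\lambda\mid t'(\lambda)\subseteq Y\}.$$

**Lemma 9.** Let $\mathfrak P$ be grounded on $\Omega$. Suppose that for every coloring of $\Omega$ with at most $2^k$ colors there is a frame $\mathfrak F$ such that:

1. $\mathfrak F$ is grounded on $\Omega$ and has the same states and relations $\sim_a$ as $\mathfrak P$;
2. for all $w$ and $C$, the tables $R_w$ of $\mathfrak P$ and $\mathfrak F$ are alike for $C$, and so are their tables $R^C_w$.

Then $\mathfrak P$ validates all formulae of $L(g)$ with at most $k$ variables.

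*Proof.* Given a valuation of $k$ variables, color each outcome by their truth values. Give the corresponding frame $\mathfrak F$ the same valuation.

In $\mathfrak F$, outcomes of the same color satisfy the same formulae in these variables. This follows by induction. At an outcome, $\mathsf K_C\varphi$ is equivalent to $\varphi$ when $C\ne\varnothing$. Each of $\mathsf K_\varnothing\varphi$, $\mathsf S_C\varphi$, and $\mathsf H_C\varphi$ has the same value at all outcomes.

Thus the truth set in $\mathfrak F$ of any such formula meets $\Omega$ in a union of color classes. A second induction, using assumption 2, shows that the formula has the same truth set in $\mathfrak P$ as in $\mathfrak F$. Finally, $\mathfrak F$ validates $L(g)$. ⊠

### 7.2 Three or More Labels

Assume that $m=|\Lambda|\ge3$ and that $g$ is not separating. Fix $k$. We choose distinct equivalent sets $X,X'$, which are necessarily nonempty, and a nonempty coalition $C$. There are three cases.

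- **Nested case.** There are equivalent sets $X'\subsetneq X$. Let $C=\mathcal A$ and pick $\lambda_0\in X\setminus X'$.
- **Overlapping case.** There is no nested pair, but there are distinct equivalent sets with $X\cap X'\ne\varnothing$. Then $X\cap X'\subsetneq X$, so $X\cap X'\not\equiv X$. Let $C$ be a maximal coalition that forces $X$ but not $X\cap X'$. We have $C\ne\mathcal A$ because $X\cap X'\ne\varnothing$. We have $C\ne\varnothing$ because $X\ne\Lambda$.
- **Disjoint case.** Any two distinct equivalent sets are disjoint. Choose such $X,X'$, let $C=\mathcal A$, and pick $\lambda_0\in X$.

Let $Z$ be a set of $m2^k$ *markers*, and let $\Omega=Z\cup\{x,y\}$ for two new states $x$ and $y$. Let $I$ be the set of injections $\iota:\Lambda\to Z$. For $\iota\in I$ and $P,Q\subseteq\Lambda$, define the table $t(\iota,P,Q)$ by

$$\lambda\mapsto\{\iota(\lambda)\}\cup\{x\mid\lambda\notin P\}\cup\{y\mid\lambda\notin Q\}.$$

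**The frames.** Frame $\mathfrak F$ is grounded on $\Omega$. Besides the outcomes, it has *main states* $u_\iota,v_\iota$ and *noise states* $\nu_{\iota,c}$, for $\iota\in I$ and $c\in C$. Noise states have the full table. For each $\iota$, frame $\mathfrak F_\iota$ is obtained from $\mathfrak F$ by changing the table of the single state $v_\iota$. The tables of the main states are as follows.

| Case | $u_\iota$ | $v_\iota$ in $\mathfrak F$ | $v_\iota$ in $\mathfrak F_\iota$ |
|---|---|---|---|
| Nested | $t(\iota,\{\lambda_0\},\{\lambda_0\})$ | $t(\iota,X,X)$ | $t(\iota,X,X')$ |
| Overlapping or disjoint | $t(\iota,X,\Lambda)$ | $t(\iota,\Lambda,X)$ | $t(\iota,\Lambda,X')$ |

Outside $\Omega$, an agent $a\notin C$ has one indistinguishability class $\{u_\iota,v_\iota\}\cup\{\nu_{\iota,c}\mid c\in C\}$ for each $\iota$. An agent $a\in C$ has two classes outside $\Omega$: the set $\{\nu_{\iota,a}\mid\iota\in I\}$ and all the rest.

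Consequently, for a coalition $D$, the $\sim_D$-class of $u_\iota$ and $v_\iota$:

- contains a noise state if $C\not\subseteq D$, namely $\nu_{\iota,c}$ for any $c\in C\setminus D$;
- is the set of all main states if $D=C$;
- equals $\{u_\iota,v_\iota\}$ if $D\supsetneq C$.

In $\mathfrak F_\iota$, the table $R^C_w$ at a main state $w$ is

$$t^*:\ \lambda\mapsto Z\cup\{x\mid\lambda\notin P^*\}\cup\{y\mid\lambda\notin Q^*\}.$$

Here $(P^*,Q^*)=(\{\lambda_0\},\varnothing)$ in the nested case, and $(P^*,Q^*)=(X,X\cap X')$ in the other two cases. This table does not depend on $\iota$.

Let $\mathfrak P$ be the pseudo-frame obtained from $\mathfrak F$ by replacing $R^C_w$ with $t^*$ at every main state $w$.

**Lemma 10.** $\mathfrak P$ validates all formulae of $L(g)$ with at most $k$ variables.

*Proof.* Consider a coloring of $\Omega$ with at most $2^k$ colors. By the pigeonhole principle, some $\iota\in I$ has a monochromatic image. We check that $\mathfrak F_\iota$ meets the conditions of Lemma 9.

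A class that contains a noise state or an outcome has the full table. Therefore $\mathfrak P$ and $\mathfrak F_\iota$ can differ only in the table $R_{v_\iota}$ and in the tables $R^D_{u_\iota}=R^D_{v_\iota}$ for $D\supsetneq C$. All of these have the form $t(\iota,P,Q)$.

Let $Y$ be a union of color classes. It either misses the image of $\iota$ or includes it. In the first case, no label is sent into $Y$ by $t(\iota,P,Q)$. In the second case, the set of labels sent into $Y$ is $\Lambda$, $P$, $Q$, or $P\cap Q$, depending only on which of $x$ and $y$ belong to $Y$.

For the two versions of $R_{v_\iota}$, the corresponding sets are either equal, or they are $X$ and $X'$. Since $X\equiv X'$, these tables are alike for every coalition.

A coalition $D\supsetneq C$ exists only in the overlapping case. Its two tables are then $t(\iota,X,X)$ and $t(\iota,X,X')$. Coalition $D$ forces $X$, so by the maximality of $C$ it forces $X\cap X'$. Thus it forces all four sets for both tables. ⊠

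**Lemma 11.** $\mathfrak P$ does not validate all formulae of $L(g)$.

*Proof.* Let $\nabla$ be $\mathsf H_{\mathcal A}$ in the overlapping case and $\mathsf S_{\mathcal A}$ otherwise. Correspondingly, let $t_w$ be $R^{\mathcal A}_w$ or $R_w$. Thus $\nabla\varphi$ holds at $w$ iff some label secures $\varphi$ in $t_w$. Take variables $p$, $q$, and $r_z$ for $z\in Z$, and let

$$N_\iota=\bigwedge_\lambda\nabla r_{\iota(\lambda)}\wedge\bigwedge_{\lambda\ne\mu}\neg\nabla(r_{\iota(\lambda)}\wedge r_{\iota(\mu)}).$$

If $N_\iota$ holds at $w$, then the sets of labels securing the $m$ formulae $r_{\iota(\lambda)}$ in $t_w$ are nonempty and pairwise disjoint. Since there are exactly $m$ labels:

> (∗∗) There is a permutation $\rho$ of $\Lambda$ such that $\rho(\lambda)$ is the only label that secures $r_{\iota(\lambda)}$ in $t_w$.

In the nested and overlapping cases, let

$$\theta_\iota=N_\iota\wedge\bigwedge_\lambda\big(\nabla(r_{\iota(\lambda)}\wedge p)\to\nabla(r_{\iota(\lambda)}\wedge q)\big).$$

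In the disjoint case, with $\tau$ as in Section 3.1, let

$$\theta_\iota=N_\iota\wedge\nabla(r_{\iota(\lambda_0)}\wedge q)\wedge\tau_{\Lambda\setminus\{\lambda_0\}}\Big(\bigvee_{\lambda\ne\lambda_0}r_{\iota(\lambda)}\Big).$$

Consider the formula

$$\Big(\mathsf K_C\bigvee_{\iota\in I}\theta_\iota\Big)\wedge\mathsf H_Cp\to\mathsf H_Cq.\tag{4}$$

*Formula (4) belongs to $L(g)$.* Suppose that its premises hold at a state $w_0$ of a $g$-system. Table $R^C_{w_0}$ is the union of the tables $t_w$ for $w\sim_Cw_0$, and each such $w$ satisfies some $\theta_\iota$.

In the nested and overlapping cases, (∗∗) and $\theta_\iota$ imply that every label securing $p$ in $t_w$ also secures $q$ in $t_w$. Hence the same is true in $R^C_{w_0}$. Thus $\mathsf H_Cq$ follows from $\mathsf H_Cp$.

In the disjoint case, let $J$ be the set of labels securing $\bigvee_{\lambda\ne\lambda_0}r_{\iota(\lambda)}$ in $t_w$. It includes $\rho(\Lambda\setminus\{\lambda_0\})$, which has $m-1\ge2$ elements. So $J$ meets $\Lambda\setminus\{\lambda_0\}$. The last conjunct of $\theta_\iota$ says that these two sets are equivalent. By the assumption of the disjoint case, they are equal.

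Therefore $\rho(\lambda_0)=\lambda_0$, and the middle conjunct of $\theta_\iota$ shows that $\lambda_0$ secures $q$ in $t_w$. This holds for all $w\sim_Cw_0$. Since $C=\mathcal A$, we obtain $w_0\Vdash\mathsf H_Cq$.

*Formula (4) fails in $\mathfrak P$.* Make $p$ false only at $x$, make $q$ false only at $y$, and make $r_z$ true exactly at $z$, $x$, and $y$. In the table $t(\iota,P,Q)$, the sets of labels securing $p$, $q$, and $r_{\iota(\lambda)}$ are $P$, $Q$, and $\{\lambda\}$, respectively.

Let $w$ be $u_\iota$ or $v_\iota$. In the nested and overlapping cases, $t_w=t(\iota,P,Q)$ with $P=Q$. In the disjoint case, $t_w=t(\iota,P,Q)$ with $\lambda_0\in Q$, and the disjunction in $\theta_\iota$ is secured by exactly the labels other than $\lambda_0$. In every case, $w\Vdash\theta_\iota$.

Thus the first premise of (4) holds at all main states. Finally, $C$ forces $P^*$ but not $Q^*$. So $\mathsf H_Cp$ holds at the main states and $\mathsf H_Cq$ fails. ⊠

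### 7.3 Two Labels

Assume that $\Lambda=\{0,1\}$ and that $g$ is neither separating nor narrow. Then $\{0\}\equiv\{1\}$, and some nonempty coalition $B$ forces both singletons while omitting two distinct agents $c$ and $d$. We write a table $t$ as the pair $(t(0),t(1))$. Swapping its components gives a table that is alike for every coalition, under every coloring.

Fix $k$. Let $Z$ be a set of $2^k+1$ markers, and list all pairs of distinct markers as $(z_1,z_1'),\dots,(z_N,z_N')$. Let $\Omega=Z\cup\{x,y,o\}$. Frame $\mathfrak F$ is grounded on $\Omega$ and has the following additional states.

| State | Table |
|---|---|
| $v_0$ | $(\{x,y\},\{o\})$ |
| $u_j$ and $v_j$, for $1\le j\le N$ | $(\{y,z_j\},\{z_j'\})$ |
| $u_{N+1}$ | $(\{y\},\{x\})$ |
| $\nu_j$, for $1\le j\le N$ | $(\{y\},\{y\})$ |
| $\nu_0$ | $(\Omega\setminus\{x\},\Omega\setminus\{x\})$ |

Members of $B$ cannot distinguish any of these states. The nonsingleton classes of agent $c$ are the *triples* $\{u_j,v_j,\nu_j\}$ for $1\le j\le N$. The nonsingleton classes of agent $d$ are the *links* $\{v_j,u_{j+1}\}$ for $0\le j\le N$. All remaining agents distinguish all states.

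Let $\mathfrak P$ be obtained from $\mathfrak F$ by replacing $R^E_w$ with $(\Omega,\Omega\setminus\{x\})$ for every $w\notin\Omega$ and every nonempty $E\subseteq B$.

**Lemma 12.** $\mathfrak P$ validates all formulae of $L(g)$ with at most $k$ variables.

*Proof.* Given a coloring with at most $2^k$ colors, choose $j$ such that $z_j$ and $z_j'$ have the same color. Let $\mathfrak F_j$ be the frame obtained from $\mathfrak F$ by swapping the components of the tables of $v_j,u_{j+1},v_{j+1},\dots,u_{N+1}$. We check the conditions of Lemma 9.

Each table $R_w$ is kept or swapped, and all tables $R^\varnothing_w$ are full.

In $\mathfrak F_j$, label $1$ never leads to $x$ from a state outside $\Omega$, while label $0$ does. Together with the table of $\nu_0$, this gives $R^E_w=(\Omega,\Omega\setminus\{x\})$ for $w\notin\Omega$ and nonempty $E\subseteq B$, exactly as in $\mathfrak P$.

If $E\not\subseteq B$, then each $\sim_E$-class is a singleton, a link, or a triple. The table of every such class is kept or swapped, except for the triple $\{u_j,v_j,\nu_j\}$. Its tables in $\mathfrak P$ and $\mathfrak F_j$ are, respectively,

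$$(\{y,z_j\},\{y,z_j'\})\qquad\text{and}\qquad(\{y,z_j,z_j'\},\{y,z_j,z_j'\}).$$

They are alike for every coalition because $z_j$ and $z_j'$ have the same color. ⊠

**Lemma 13.** $\mathfrak P$ does not validate all formulae of $L(g)$.

*Proof.* Let $h=2N+1$. Let $E_i=B\cup\{d\}$ for odd $i$, and $E_i=B\cup\{c\}$ for even $i$. Define $\delta_h=\neg\mathsf S_{\mathcal A}(p_h\wedge p_0)$ and, for $0\le i<h$,

$$\delta_i=\neg\mathsf S_\varnothing p_i\wedge\neg\mathsf S_\varnothing p_{i+1}\wedge\mathsf S_{\mathcal A}(p_i\wedge p_{i+1})\wedge\mathsf H_{E_{i+1}}p_{i+1}\wedge\neg\mathsf K_{E_{i+1}}\neg\delta_{i+1}.$$

Consider the formula

$$\mathsf H_Bp_0\to\neg\delta_0.\tag{5}$$

*Formula (5) belongs to $L(g)$.* Otherwise, some $g$-system has states

$$w_0\sim_{E_1}w_1\sim_{E_2}\dots\sim_{E_h}w_h$$

such that $w_0\Vdash\mathsf H_Bp_0$ and $w_i\Vdash\delta_i$ for all $i$. These states lie in one $\sim_B$-class, so a single label $\lambda$ secures $p_0$ in all of their tables.

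We show by induction on $i$ that $\lambda$ secures $p_i$ in $R_{w_i}$. The case $i=0$ is clear. For $i<h$, the first three conjuncts of $\delta_i$ say that $p_i$ and $p_{i+1}$ are secured in $R_{w_i}$ by the same unique label. By the induction hypothesis, this label is $\lambda$. Hence the label witnessing $\mathsf H_{E_{i+1}}p_{i+1}$ must also be $\lambda$. Thus $\lambda$ secures $p_{i+1}$ in $R_{w_{i+1}}$.

It follows that $\lambda$ secures $p_h\wedge p_0$ in $R_{w_h}$, contradicting $\delta_h$.

*Formula (5) fails in $\mathfrak P$.* Let $w_0,\dots,w_h$ be $v_0,u_1,v_1,\dots,u_N,v_N,u_{N+1}$. Make $p_0$ false only at $x$. Make $p_i$ false only at $y$ for odd $i$, and make $p_{2j}$ false only at $z_j$ for $1\le j\le N$.

For $i<h$, label $1$ secures both $p_i$ and $p_{i+1}$ in $R_{w_i}$, and label $0$ secures neither. The $\sim_{E_{i+1}}$-class of $w_i$ is a link or a triple containing $w_{i+1}$, and label $1$ secures $p_{i+1}$ in the table of this class. At $w_h$, label $0$ fails to secure $p_h$ and label $1$ fails to secure $p_0$.

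By downward induction, $w_i\Vdash\delta_i$ for all $i$. Finally, $w_0\Vdash\mathsf H_Bp_0$ because $R^B_{w_0}(1)=\Omega\setminus\{x\}$ in $\mathfrak P$. ⊠

**Theorem 3.** If $g$ is neither separating nor narrow, then for every $k$, no $k$-variable calculus axiomatizes $L(g)$.

*Proof.* A rule with one label is separating. For two labels, apply Lemmas 8, 12, and 13. For three or more labels, apply Lemmas 8, 10, and 11. ⊠

## 8 Classification

**Theorem 4.** For every voting rule $g$ in the sense of Definition 1, the following are equivalent:

1. $L(g)$ is finitely axiomatizable;
2. $L(g)$ is axiomatized by a $k$-variable calculus for some $k$;
3. $g$ is separating or narrow.

*Proof.* Statement 1 implies statement 2 trivially. Statement 2 implies statement 3 by Theorem 3. Statement 3 implies statement 1 by Theorems 1 and 2. ⊠

**Corollary 1.** Let $g$ be majority voting between two labels, with ties resolved in favor of label $0$. Then $L(g)$ is finitely axiomatizable if and only if $n$ is even or $n\le3$.

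*Proof.* If $n$ is even, then half of the agents force $\{0\}$ but not $\{1\}$, so the rule is separating. If $n$ is odd, then $\{0\}\equiv\{1\}$, and the rule is narrow exactly when $(n+1)/2\ge n-1$. ⊠

**Corollary 2.** Fix a nonempty finite set $V$. The logic of all epistemic transition systems of [14] with domain of choices $V$ is finitely axiomatizable if and only if $|V|=1$, or $|V|=2$ and $n=1$.

*Proof.* These are the $g$-systems for the identity map $g$ on $V^{\mathcal A}$. If $|V|=1$, this rule is separating. Otherwise, each singleton is forced only by $\mathcal A$, so the rule is not separating. It has two labels only when $|V|=2$ and $n=1$, and in that case it is narrow. ⊠

**Corollary 3.** Suppose that $g$ has at least three labels. Each of the following conditions implies that $L(g)$ is not finitely axiomatizable:

1. there are at most two agents;
2. some nonidentity permutation of the labels preserves forcing, as happens for every neutral rule;
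3. $g$ is invariant under permutations of the agents, and every strict majority forces every singleton.

*Proof.* Such a rule is not narrow, so it suffices to find two distinct equivalent sets.

In case 1, there are at most six upward closed families of coalitions, but at least eight sets of labels.

In case 2, a singleton moved by the permutation is equivalent to its image.

In case 3, a strict minority forces no singleton, because its complement forces a different one. For each singleton, the coalitions of size $n/2$, if there are any, either all force it or all fail to do so. Hence the singletons fall into at most two equivalence classes. ⊠

Nevertheless, separating rules exist for every finite $\Lambda$ with at least three elements. Let the agents be the nonempty proper subsets of $\Lambda$, and let a vote consist of the name of an agent and an integer. If some agent $X$ is named by all the other agents, put $Y=X$. Otherwise, put $Y=\Lambda$. The sum of the integers modulo $|Y|$ then selects an element of $Y$.

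The agents other than $X$ force $X$ by naming her. Whatever they do, agent $X$ can obtain any element of $X$ by naming herself and choosing a suitable integer. So coalition $\mathcal A\setminus\{X\}$ forces exactly the supersets of $X$, and the rule is separating.

## 9 Conclusion

We determined which deterministic voting rules with finitely many agents and alternatives give a finitely axiomatizable logic of knowledge, strategies, and know-how. Either the powers of the coalitions identify every set of alternatives, or there are two interchangeable alternatives that no coalition omitting two agents can force.

The negative results come from the absence of names for the alternatives. If the modalities $[\lambda]$ are added to the language as primitives, then the axioms of Section 3.1 are complete for every rule, by the same proof. Our constructions also use nondeterministic transitions, which the semantics of [14] allows. We leave open the classification for systems in which each label leads to exactly one state.
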